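# ASYMPTOTICS OF THE ENTROPY OF RANDOM PROJECTIONS

Claude

*Autonomous unpublished manuscript*

A formula is proved for the entropy of a typical $k$-dimensional projection of a data set in $\mathbb R^p$, smoothed by a Gaussian kernel of fixed width. The error is $o(k)$ as $k\to\infty$, and the only assumption on the data is that squared lengths are $O(p)$. For data of nearly constant length, with $k/p$ bounded away from 1, this gives a necessary and sufficient condition for most unsmoothed projections to lie within Wasserstein distance $o(\sqrt k)$ of the Gaussian. The argument also proves the replica formula for mutual information in regression, for rotationally invariant designs of bounded spectrum and stationary ergodic signals of finite variance.

**1. Introduction.** Projection pursuit ranks the views of a data set by an index, and a standard index is entropy (Huber, 1985). To call the entropy of one view small, one must know the entropy of an ordinary view. Diaconis and Freedman (1984) described the ordinary view of fixed dimension. If most data vectors have about the same length, and most pairs are nearly orthogonal, then most projections are nearly Gaussian. Their examples with clusters and common factors show that other data give other answers.

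This paper computes the entropy of an ordinary view when its dimension $k$ grows, at any rate up to the dimension $p$ of the data. No independence, convexity or near orthogonality is assumed. The answer is a minimum over one real parameter, and the data enter only through their behavior under added white noise. The proof applies the Diaconis–Freedman theorem repeatedly, to conditional distributions of the data. These turn out to satisfy its hypotheses even when the data do not.

Two lines of earlier work are relevant. The first concerns typical projections and goes back to Sudakov (1978). Dümbgen and Del Conte-Zerial (2013) give necessary and sufficient conditions for fixed $k$. Meckes (2012) finds the worst-case threshold $2\log p/\log\log p$ in the bounded Lipschitz metric. Reeves (2017a) gives entropy and Wasserstein bounds, whose error per coordinate is small for $k=o(\log p)$. Klartag (2007) reaches a power of $p$ under log-concavity.

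The second line concerns information in random linear measurements. For independent signal coordinates and a Gaussian design, the replica formula of Tanaka (2002) and Guo and Verdú (2005) was proved by Reeves and Pfister (2019) and by Barbier, Macris, Dia and Krzakala (2020). Xu, Maillard, Zdeborová and Krzakala (2025) treat structured matrix signals, and Reeves (2017b) proposed general formulas built from the response to white noise. For rotationally invariant designs, which include orthogonal projections, the formula was conjectured by Takeda, Uda and Kabashima (2006) and by Tulino, Caire, Verdú and Shamai (2013). Barbier, Macris, Maillard and Krzakala (2018) proved it for designs with a Gaussian factor. Li, Fan, Sen and Wu (2024) proved it under a high-temperature condition. I know of no earlier proof without such restrictions.

Here is the setting. Let $\mu$ be a probability on $\mathbb R^p$, for instance the empirical distribution of $n$ data vectors, and let $X$ have law $\mu$. All of $\mu,p,k$ depend on a suppressed index, along which limits are taken. Assume that for a constant $B>0$,

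$$(1.1)\qquad E\{|X|^2;\ |X|^2>Bp\}=o(p).$$

Throughout, $Z$ is an independent standard normal vector of the appropriate dimension. The *information curve* of a point $x$ is the relative entropy

$$(1.2)\qquad i_x(t)=\mathrm{KL}\big(N(\sqrt t\,x,I_p)\ \big\|\ \text{law of }\sqrt t\,X+Z\big),\qquad t\ge0.$$

Its average over $\mu$ is the mutual information $I(X;\sqrt tX+Z)$. For $\mu=N(0,aI_p)$ that average is $\frac p2\log(1+at)$.

Let $U$ be a uniformly distributed $k\times p$ matrix with orthonormal rows, independent of $X$. Fix $\sigma>0$. Put $Y=UX+\sigma Z$, and let $\theta_U$ be the density of $Y$ given $U$. For a data set, $\theta_U$ is the kernel density estimate of the projected points. Define

$$(1.3)\qquad \tau(a)=\frac{k}{p\sigma^2+(p-k)a},$$

$$(1.4)\qquad H(x)=\min_{0\le a\le B}\Big\{\frac k2\log\big(2\pi e(a+\sigma^2)\big)+i_x(\tau(a))-\frac p2\log\big(1+a\tau(a)\big)\Big\}.$$

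The first term is the entropy that $N(0,aI_p)$ data would give. The other two measure how far the information curve departs from that of such data.

THEOREM 1.1. *Assume* (1.1), *and let $k\to\infty$ with $k\le p$. Then*

$$E\,\big|-\log\theta_U(Y)-H(X)\big|=o(k).$$

*Consequently the entropy $h(\theta_U)=-\int\theta_U\log\theta_U$ satisfies $E\,|h(\theta_U)-\int H\,d\mu|=o(k)$.*

The next theorem involves no smoothing. Let $\mu_U$ be the law of $UX$ given $U$, and let $W_2$ be the quadratic Wasserstein distance.

THEOREM 1.2. *Suppose $E\,\big||X|^2/p-1\big|\to0$, $k\to\infty$ and $\limsup k/p<1$. Then*

$$(1.5)\qquad E\,W_2^2\big(\mu_U,N(0,I_k)\big)=o(k)$$

*if and only if, for every $\lambda\ge1$ and $\varepsilon>0$,*

$$(1.6)\qquad \mu\Big\{x:\ i_x\Big(\frac{\lambda k}{p-k}\Big)<\frac p2\log\frac p{p-k}+\frac k2\log\lambda-\varepsilon k\Big\}\to0.$$

Condition (1.6) has a graphical reading. Plot the Gaussian curve $\frac p2\log(1+t)$ against $\log t$, and draw its tangent of slope $k/2$. From the point of contact onward, the curves of most data points must lie above this tangent, up to $o(k)$.

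Both theorems follow from a result in which different directions are measured with different precisions. Let $O$ be uniform on $SO(p)$ and independent of $X$. Let $d_1,\dots,d_p\ge0$ be nonrandom, and put $A=\mathrm{diag}(\sqrt{d_l})\,O$. With $\phi$ the standard normal density, set

$$(1.7)\qquad \iota(d)=\log\frac{\phi(Z)}{\int\phi(Z+AX-Ax)\,\mu(dx)}.$$

Thus $E\iota(d)=I(X;AX+Z\mid A)$. Define

$$(1.8)\qquad \tau(a,d)=\frac{\sum_l d_l/(1+ad_l)}{\sum_l1/(1+ad_l)},\qquad R(a,d)=\frac12\sum_{l=1}^p\log\frac{1+ad_l}{1+a\tau(a,d)},$$

$$(1.9)\qquad \Lambda(x)=\min_{0\le a\le B}\{i_x(\tau(a,d))+R(a,d)\}.$$

THEOREM 1.3. *Assume* (1.1). *Suppose $\max d_l\le K$ for a constant $K$, and $\kappa=\sum d_l\to\infty$. Then $E|\iota(d)-\Lambda(X)|=o(\kappa)$.*

The proofs are in Section 2. Section 3 treats samples with independent coordinates. Section 4 treats clusters and derives the replica formula. Section 5 discusses the form and the limits of the results.

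**2. Proofs of Theorems 1.1–1.3.** The plan is to remove the precisions $d_l$ one at a time, spreading each evenly over the directions already freed. At the end only white noise remains.

Several ingredients are borrowed. Reeves and Pfister (2019) used a conditional central limit theorem to evaluate one extra measurement. Choosing the interpolation path adaptively, and averaging over its starting point, is the method of Barbier and Macris (2019). That a noisy observation reduces conditional covariance is due to Eldan (2020); see also El Alaoui and Montanari (2022). The new points are the family of intermediate spectra (2.5), and a decomposition of the data which removes any concentration hypothesis on $\mu$.

We use the identity of Guo, Shamai and Verdú (2005): for square integrable $\xi$,

$$(2.1)\qquad \frac d{dt}I(\xi;\sqrt t\,\xi+Z)=\frac12E\big|\xi-E(\xi\mid\sqrt t\,\xi+Z)\big|^2,$$

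and the right side is nonincreasing in $t$. We also use an elementary fact:

$$(2.2)\qquad Ee^{-S}\le1\quad\text{implies}\quad ES^-\le1\ \text{ and }\ E|S|\le ES+2.$$

It applies when $S$ is the log ratio of the true conditional density of an observation to any other density, evaluated at the observation.

It helps to put all spectra on one probability space. Let $u_l$ be the rows of $O$. Let $Y_l(s)=s\,u_l\cdot X+\mathcal W_l(s)$, where the $\mathcal W_l$ are independent Brownian motions. For $c\in[0,\infty)^p$, experiment $c$ reveals $O$ and each $Y_l$ up to time $c_l$. Its likelihood is

$$\mathcal L_c(x)=\exp\sum_l\{(u_l\cdot x)Y_l(c_l)-\tfrac12c_l(u_l\cdot x)^2\},$$

and $\iota(c)=\log\{\mathcal L_c(X)/\int\mathcal L_c\,d\mu\}$ is a version of (1.7). Put $F(c)=E\iota(c)$ and $f_x(c)=E\{\iota(c)\mid X=x\}$. Then $i_x(t)=f_x(t,\dots,t)$.

LEMMA 2.1.

(a) *If $E|X|^2\le bp$, then*
$$|F(c)-F(c')|\le\tfrac b2\|c-c'\|_1,\qquad E|\iota(c)-\iota(c')|\le\tfrac b2\|c-c'\|_1+4.$$

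(b) *Let $L=L(X)$ take at most $N$ values, and define $\iota^L$ using $\mu(\cdot\mid L)$ in place of $\mu$. Then $E|\iota(c)-\iota^L(c)|\le2\log N$.*

(c) *Each $i_x$ is nondecreasing. If $|x|^2\le Bp$ on the support of $\mu$, then on that support $i_x$ has Lipschitz constant $2Bp$, and $0\le f_x(c)\le2B\|c\|_1$.*

(d) *Under the same bound on the support, and for $p\ge3$, $E\{\iota(c)-f_X(c)\}^2\le CB\|c\|_1$ with $C$ absolute.*

PROOF. (a) Suppose $c\le c'$. Then $\iota(c')-\iota(c)$ is the log ratio of two densities for the new increments: the one given $X$ and the past, and the one given the past alone. Its mean is nonnegative. Replacing the second density by that of pure noise can only increase the mean, and gives $\frac12\sum(c_l'-c_l)E(u_l\cdot X)^2$. Now use (2.2). In general, pass through the coordinatewise maximum of $c$ and $c'$.

(b) The difference is the log posterior probability of the true value of $L$, minus its log prior probability. Each term has mean absolute value at most $\log N$.

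(c) By the chain rule, for $c\le c'$ the difference $f_x(c')-f_x(c)$ is the mean relative entropy of the increments given $x$ with respect to their posterior mixture. It is therefore nonnegative. Convexity of relative entropy and $|x-x'|^2\le4Bp$ give the upper bounds. For the bound on $f_x(c)$, start from the zero spectrum and average over $O$.

(d) Use (1.7) with $c$ for $d$, and let $\langle\cdot\rangle$ average over $x'$ from the posterior. The gradient in $Z$ is $A(X-\langle x'\rangle)$. Its mean square is at most $E|AX|^2\le B\|c\|_1$.

The derivative along $O\exp(s\Xi)$, for antisymmetric $\Xi$, is $\langle(Z+AX-Ax')\cdot A\Xi(X-x')\rangle$. So the gradient in $O$ has mean square at most

$$4Bp\,E\langle|A^T(Z+AX-Ax')|^2\rangle=4Bp\,E|A^TZ|^2=4Bp\|c\|_1.$$

The first equality holds because $x'$ and $X$ have the same law given $A$ and $AX+Z$. The Gaussian measure has Poincaré constant 1. The group $SO(p)$, in the Hilbert–Schmidt metric, has Poincaré constant at most $4/(p-2)$ (Meckes, 2019, Chapter 5). Apply these inequalities given $X$. □

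The next lemma is the Diaconis–Freedman theorem in the form needed here.

LEMMA 2.2. *There is a nondecreasing concave function $\varrho\ge0$, depending only on $B$ and $K$, with $\varrho(0+)=0$ and the following property. Let $\xi$ be a centered vector in $\mathbb R^q$ with covariance $\Gamma$, and let $u$ be an independent uniform unit vector. Let $0\le m\le B$ and $0\le v\le K$. Writing $\|\Gamma\|$ for the operator norm, put*

$$\gamma=E\big||\xi|^2/q-m\big|+(\|\Gamma\|+1)/q.$$

*Then $I(\xi;\sqrt v\,u\cdot\xi+Z\mid u)\ge\frac12\log(1+vm)-v\varrho(\gamma)$.*

PROOF. Call the left side $I(v)$. Consider a sequence with $\gamma\to0$, $m\to m_0$ and $v\to v_0$. Then $q\to\infty$. For an independent copy $\xi'$, we have $E(\xi\cdot\xi')^2\le\|\Gamma\|\operatorname{tr}\Gamma=o(q^2)$.

Let $\zeta$ be standard normal in $\mathbb R^q$, and let $\psi$ be the characteristic function of $\zeta\cdot\xi/\sqrt q$ given $\zeta$. Then

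$$E\psi(s)=Ee^{-s^2|\xi|^2/2q}\to e^{-s^2m_0/2},\qquad E|\psi(s)|^2=Ee^{-s^2|\xi-\xi'|^2/2q}\to e^{-s^2m_0}.$$

Take $u=\zeta/|\zeta|$. It follows that the law of $u\cdot\xi$ given $u$ tends to $N(0,m_0)$ weakly in probability. Mutual information is nonnegative and weakly lower semicontinuous, so $\liminf I(v)\ge\frac12\log(1+v_0m_0)$.

By compactness, $I(v)\ge\frac12\log(1+vm)-o(1)$ as $\gamma\to0$, uniformly in $v$ and $m$. By (2.1), $I(v)$ is concave. So for fixed $0<v_1\le K$ and $0<v\le v_1$,

$$I(v)/v\ge I(v_1)/v_1\ge m/2-v_1B^2/4-o(1).$$

Hence for each $\varepsilon>0$ there is a $\delta(\varepsilon)>0$ such that $\gamma\le\delta(\varepsilon)$ implies $\frac12\log(1+vm)-I(v)\le\varepsilon v$ for all $v\le K$. This difference never exceeds $Bv/2$. Take $\varrho(\gamma)=\inf_\varepsilon\{\varepsilon+B\gamma/(2\delta(\varepsilon))\}$. □

Order the precisions so that $d_1\ge\dots\ge d_p$. Note that $p\ge\kappa/K\to\infty$. Until the end of Proposition 2.1, assume also that for a fixed $\varepsilon>0$ and some $r$,

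$$(2.3)\qquad |x|^2\le Bp\ \text{ on the support of }\mu,$$

$$(2.4)\qquad r\le(1-\varepsilon)p,\qquad d_r\ge\varepsilon\kappa/p,\qquad d_{r+1}=\dots=d_p=0.$$

The intermediate spectra are

$$(2.5)\qquad d^{j,t}=(d_1,\dots,d_j,t,\dots,t),\qquad 0\le j\le r,\quad t\ge0.$$

Write $\iota(j,t)$ and $F(j,t)$ for their values of $\iota$ and $F$. Put $T=(2+1/\varepsilon)\kappa/p$. The last temporary assumption is

$$(2.6)\qquad \beta=\kappa^{-1}\sup_{j\le r,\ t\le T}E|\iota(j,t)-F(j,t)|\to0.$$

Choose $\eta\to0$ so slowly that $\beta/\eta^2\to0$ and $\eta^2\kappa\to\infty$. Put $\Delta=\eta^2\kappa/p$.

Fix $j<r$ and let $q=p-j$, so $q\ge\varepsilon p$. Let $P$ project onto the orthogonal complement of $u_1,\dots,u_j$. Put $V_t=\sum_{l>j}Y_l(t)u_l$. This is $tPX$ plus a Brownian motion in the range of $P$.

Let $\mathcal G$ be generated by $V_t$ and the pairs $(u_l,Y_l(d_l))$, $l\le j$. The posterior in experiment $d^{j,t}$ depends only on $\mathcal G$. Given $\mathcal G$, the row $u_{j+1}$ is uniform on the unit sphere of the range of $P$, and is independent of $X$. This is the purpose of (2.5).

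Let $\xi=PX-E(PX\mid\mathcal G)$ and $m_j(t)=E|\xi|^2/q$. By (2.1), $m_j$ is nonincreasing and

$$(2.7)\qquad \partial_tF(j,t)=\tfrac12\,q\,m_j(t).$$

Since $E|PX|^2\le Bq$, the estimator $BV_t/(1+Bt)$ shows that $m_j(t)\le B/(1+Bt)$. So there is a unique $a_j(t)\in[0,B]$ with

$$m_j(t)=\frac{a_j(t)}{1+t\,a_j(t)}.$$

For $N(0,aI_p)$ data, $F(j+1,t)-F(j,t')$ would equal

$$g_j(t,t',a)=\tfrac12\{\log(1+ad_{j+1})+(q-1)\log(1+at)-q\log(1+at')\}.$$

Over one step, the actual data behave in the same way unless $m_j$ is falling steeply.

LEMMA 2.3. *Let $v=d_{j+1}-t\ge0$, $t\le t'\le t+v/q$ and $t+\Delta\le T$. Put $\omega=m_j(t)-m_j(t+\Delta)$. Then, uniformly in $j,t,t'$,*

$$|F(j+1,t)-F(j,t')-g_j(t,t',a_j(t))|\le v\{\varrho(3\omega)+\omega+o(1)\}.$$

PROOF. Write $m=m_j(t)$, and let $\Gamma$ be the covariance of $\xi$ given $\mathcal G$. We first check the two Diaconis–Freedman conditions for the conditional law of $\xi$. Note that $\Delta q\ge\varepsilon\eta^2\kappa$.

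*Near orthogonality.* The increment $V_{t+\Delta}-V_t$ equals $\Delta PX+G$, with $G$ normal of covariance $\Delta P$. Estimating $\xi$ linearly from it gives $q\,m_j(t+\Delta)\le E\operatorname{tr}\{\Gamma(I+\Delta\Gamma)^{-1}\}$. For $s\ge0$ we have $s-s/(1+\Delta s)\ge\max(0,s-1/\Delta)$. Summing over the eigenvalues of $\Gamma$,

$$(2.8)\qquad E\|\Gamma\|/q\le\omega+1/(\Delta q)=\omega+o(1).$$

*Nearly constant length.* This step uses a pointwise form of (2.1), in the spirit of Venkat and Weissman (2012). Let

$$J=\iota(j,t+\Delta)-\iota(j,t),\qquad J_0=\tfrac12\Delta|\xi|^2+\xi\cdot G.$$

Both are log ratios whose numerator is the density of the increment given $X$ and $\mathcal G$. The denominator for $J$ is its density given $\mathcal G$. The denominator for $J_0$ is the $N(\Delta E(PX\mid\mathcal G),\Delta P)$ density. Thus (2.2) applies to $J_0-J$. By (2.7),

$$0\le E(J_0-J)\le\tfrac12\Delta q\omega,\qquad E|J_0-J|\le\tfrac12\Delta q\omega+2.$$

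Also $E|J-EJ|\le2\beta\kappa$, $EJ_0=\frac12\Delta qm$, and $E|\xi\cdot G|\le(B\Delta q)^{1/2}$. Therefore

$$(2.9)\qquad E\big||\xi|^2/q-m\big|\le2\omega+\frac{4+4\beta\kappa}{\Delta q}+2\Big(\frac B{\Delta q}\Big)^{1/2}=2\omega+o(1).$$

Passing from $d^{j,t}$ to $d^{j+1,t}$ adds one observation of $u_{j+1}\cdot X$, with precision $v$. Apply Lemma 2.2 given $\mathcal G$, and then use Jensen's inequality with (2.8) and (2.9). This gives the left half of

$$\tfrac12\log(1+vm)-v\{\varrho(3\omega)+o(1)\}\le F(j+1,t)-F(j,t)\le\tfrac12\log(1+vm).$$

The right half holds because the Gaussian maximizes entropy for a given variance.

Next, $t'-t\le K/(\varepsilon p)\le\Delta$ eventually. So by (2.7), $F(j,t')-F(j,t)$ is within $v\omega/2$ of $\frac12q(t'-t)m$. That in turn is within $vKB^2/q$ of $\frac12q\log\{1+(t'-t)m\}$. The lemma follows, since

$$g_j(t,t',a_j(t))=\tfrac12\log(1+vm)-\tfrac12q\log\{1+(t'-t)m\}.\qquad\square$$

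It remains to choose $t'$. For $0\le t\le d_{j+1}$ and $a\ge0$, let

$$(2.10)\qquad S_j(t,a)=t+\frac v{q+(q-1)vm},\qquad v=d_{j+1}-t,\quad m=\frac a{1+at}.$$

This is the weighted mean of the $q$ numbers $d_{j+1},t,\dots,t$, where $s$ has weight $1/(1+as)$. Hence

$$(2.11)\qquad \frac q{1+aS_j(t,a)}=\frac1{1+ad_{j+1}}+\frac{q-1}{1+at}.$$

LEMMA 2.4.

(a) *$S_j(t,a)$ is nonincreasing in $a$, and $t\le S_j(t,a)\le t+v/q\le d_{j+1}$.*

(b) *If $a(t)$ is constant, or equals $a_j(t)$, then all difference quotients of $t\mapsto S_j(t,a(t))$ are at least $1-1/q$.*

(c) *If $t'=S_j(t,a)$, then $g_j(t,t',b)\le g_j(t,t',a)$ for all $b\ge0$.*

PROOF. Claim (a) is read off from (2.10). In (b), $m$ is nonincreasing in $t$. The fraction added to $t$ in (2.10) is nonincreasing in $m$, and its derivative in $v$ lies in $[0,1/q]$. This proves (b). For (c), the weighted-mean description and (2.11) give

$$\frac{\partial}{\partial b}g_j(t,t',b)=\frac q2\Big\{\frac{S_j(t,b)}{1+bS_j(t,b)}-\frac{t'}{1+bt'}\Big\}.$$

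By (a), this is nonnegative for $b\le a$ and nonpositive for $b\ge a$. □

We need two facts about (1.8). First, $1/(1+a\tau(a,c))$ is the arithmetic mean of the numbers $1/(1+ac_l)$. So Jensen's inequality gives

$$(2.12)\qquad 0\le\tau(a,c)\le\tau(0,c)=\|c\|_1/p,\qquad R(a,c)\ge R(0,c)=0.$$

Second, let $a\le B$ and $c,c'\in[0,K]^p$. The denominator of $\tau$ is then at least $p/(1+BK)$. Differentiation gives a constant $C=C(B,K)$ with

$$(2.13)\qquad p|\tau(a,c)-\tau(a,c')|+|R(a,c)-R(a,c')|\le C\|c-c'\|_1.$$

PROPOSITION 2.1. *Under the hypotheses of Theorem* 1.3, *together with* (2.3), (2.4) *and* (2.6),

$$F(d)=\min_{0\le a\le B}\{F(0,\tau(a,d))+R(a,d)\}+o(\kappa).$$

PROOF. Let $s$ be uniform on $[0,\eta\kappa/p]$. Define a path by $t_r=s$ and

$$t_j=S_j(t_{j+1},b_j),\qquad j=r-1,\dots,0.$$

Write $\alpha_j=a_j(t_{j+1})$. Two rules will be used: the *constant* rule $b_j=a$, with $a$ not depending on $s$, and the *adaptive* rule $b_j=\alpha_j$.

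Eventually $s\le d_r$. Lemma 2.4(a) then gives $t_{j+1}\le d_{j+1}$ and $t_j\le s+\kappa/(\varepsilon p)$ at every step. So Lemma 2.3 applies along the path.

By Lemma 2.4(b), the difference quotients of $s\mapsto t_{j+1}$ are at least

$$\prod_{l=j+1}^{r-1}\Big(1-\frac1{p-l}\Big)\ge\frac{p-r}p\ge\varepsilon.$$

So $t_{j+1}$ has a density bounded by $p/(\varepsilon\eta\kappa)$. Also $\int_0^\infty\{m_j(t)-m_j(t+\Delta)\}\,dt\le B\Delta$. Hence the mean of $\omega$ at each step is at most $B\eta/\varepsilon$, which tends to 0. Sum Lemma 2.3 over $j$, using $v\le d_{j+1}$ and the concavity of $\varrho$. Under either rule,

$$(2.14)\qquad F(r,s)-F(0,t_0)=\sum_{j<r}g_j(t_{j+1},t_j,\alpha_j)+\text{error},\qquad E_s|\text{error}|=o(\kappa).$$

For any single value of $a$, the sum of the $g_j$ telescopes:

$$(2.15)\qquad \sum_{j<r}g_j(t_{j+1},t_j,a)=\frac12\sum_{l=1}^p\log\frac{1+ad_l^{r,s}}{1+at_0}.$$

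*Upper bound.* Use the constant rule, with $a$ the minimizer in the proposition. Summing (2.11) gives $t_0=\tau(a,d^{r,s})$; the case $a=0$ follows by continuity. By Lemma 2.4(c), replacing each $\alpha_j$ by $a$ can only increase the sum in (2.14). By (2.15),

$$F(r,s)\le F(0,\tau(a,d^{r,s}))+R(a,d^{r,s})+\text{error}.$$

*Lower bound.* Use the adaptive rule. By Lemma 2.4(a,b) and induction, this path lies between the constant paths for $a=B$ and $a=0$. By continuity, $t_0=\tau(a,d^{r,s})$ for some $a\in[0,B]$ depending on $s$. This time Lemma 2.4(c) shows that replacing each $\alpha_j$ by $a$ can only decrease the sum. So

$$F(r,s)\ge\min_{0\le a\le B}\{F(0,\tau(a,d^{r,s}))+R(a,d^{r,s})\}+\text{error}.$$

Finally, $\|d^{r,s}-d\|_1\le\eta\kappa$. By Lemma 2.1(a) and (2.13), $d^{r,s}$ may be replaced by $d$ in both bounds at a cost $O(\eta\kappa)$. Average over $s$. □

PROOF OF THEOREM 1.3. We remove the three temporary assumptions in turn.

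*Step 1: removing* (2.6). Assume (2.3) and (2.4). Constants in this step may depend on $B,K,\varepsilon$.

Consider the spectra (2.5) with $t\le T$. Changing $j$ to $j+1$ moves the spectrum by at most $d_{j+1}+T$ in $\ell_1$. These bounds are $O(1)$ and sum to $O(\kappa)$. So the family has an $\ell_1$-net $\mathcal N$ of mesh $O(\kappa^{5/6})$ and size $O(\kappa^{1/3})$. Choose it to contain $d$, and a grid of the constant spectra with spacing $\kappa^{5/6}/p$ in $t$.

Classify the data by the label

$$L(x)=\big(\lfloor f_x(c)/\sqrt\kappa\rfloor\big)_{c\in\mathcal N}.$$

By Lemma 2.1(c), the logarithm of the number of labels is $O(\kappa^{1/3}\log\kappa)$. Let $F^L$ and $\beta^L$ be the values of $F$ and $\beta$ for $\mu(\cdot\mid L)$.

Fix $c\in\mathcal N$. By Lemma 2.1(b,d), each of $\iota(c)$, $\iota^L(c)$ and $f_X(c)$ is within $O(\sqrt\kappa)$ of $\sqrt\kappa L_c$ in mean. So is $F^L(c)=E\{\iota^L(c)\mid L\}$. Sum these errors over the net, and use Lemma 2.1(a,c) between its points. The result is

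$$(2.16)\qquad E\beta^L=O(\kappa^{-1/6}),\qquad E\sup_{t\le T}|i_X(t)-F^L(0,t)|=O(\kappa^{5/6}),$$

together with $E|\iota(d)-F^L(d)|=O(\sqrt\kappa)$.

Apart from labels of total probability $o(1)$, we have $\beta^L\le\kappa^{-1/12}$. Proposition 2.1 holds uniformly over these labels, since it holds along every sequence of them. For the other labels, both $F^L(d)$ and the minimum in the proposition lie in $[0,B\kappa/2]$. Hence

$$E\Big|F^L(d)-\min_{0\le a\le B}\{F^L(0,\tau(a,d))+R(a,d)\}\Big|=o(\kappa).$$

With (2.16), this gives $E|\iota(d)-\Lambda(X)|=o(\kappa)$.

*Step 2: removing* (2.4). Fix $0<\varepsilon<1/4$ and let $r=\lfloor(1-\varepsilon)p\rfloor$. Put $d_l'=\max(d_l,2\varepsilon\kappa/p)$ for $l\le r$, and $d_l'=0$ otherwise. Then $d'$ is bounded by $K$ and satisfies (2.4), with its own sum in place of $\kappa$. Also $\|d-d'\|_1\le4\varepsilon\kappa$ eventually.

By Lemma 2.1(a,c) and (2.13), this replacement changes $\iota$ and $\Lambda(X)$ by at most $C(B,K)\varepsilon\kappa+4$ in mean. Apply Step 1 to $d'$, and let $\varepsilon\to0$.

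*Step 3: removing* (2.3). Now let $L$ indicate the event $\Omega=\{|X|^2\le Bp\}$. By Lemma 2.1(a,b) and (1.1), $E\{|\iota(c)|;\Omega^c\}=o(\kappa)$ whenever $\|c\|_1\le\kappa$. Since $0\le\Lambda(x)\le i_x(\kappa/p)$, the event $\Omega^c$ contributes $o(\kappa)$ to the error.

On $\Omega$, the theorem is known for $\iota^L$ and the corresponding curves $i_x^L$. Lemma 2.1(b) bounds both $E|\iota(d)-\iota^L(d)|$ and $E|i_X(t)-i_X^L(t)|$ by $2\log2$. Take an even grid of about $\sqrt\kappa$ points in $[0,\kappa/p]$. Since $i_x$ is monotone and $i_x^L$ is Lipschitz on $\Omega$,

$$E\Big\{\sup_{t\le\kappa/p}|i_X(t)-i_X^L(t)|;\ \Omega\Big\}=O(\sqrt\kappa).\qquad\square$$

PROOF OF THEOREM 1.1. Take $d_l=\sigma^{-2}$ for $l\le k$, and $d_l=0$ otherwise. Then $\tau(a,d)=\tau(a)$ and $H(x)=\Lambda(x)+\frac k2\log(2\pi e\sigma^2)$. With $Z$ of dimension $k$,

$$-\log\theta_U(Y)=\iota(d)+\tfrac k2\log(2\pi\sigma^2)+\tfrac12|Z|^2.$$

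Theorem 1.3 gives the first claim. Conditioning on $U$ gives the second. □

PROOF OF THEOREM 1.2. Put $t_*=k/(p-k)$, and let

$$\ell(t)=\frac p2\log(1+t_*)+\frac k2\log(t/t_*)$$

be the tangent. Fix $\sigma\le1$, and put

$$b(a)=\frac k2\log\frac{1+\sigma^2}{a+\sigma^2}+\frac p2\log(1+a\tau(a)),\qquad Q_\sigma(x)=\max_{0\le a\le1}\{b(a)-i_x(\tau(a))\}.$$

Theorem 1.1 applies with any $1<B\le2$. Reducing the range of $a$ from $[0,B]$ to $[0,1]$ costs $O((B-1)k)$ in mean, by Lemma 2.1(a) and the monotonicity of $i_x$. Also $|Y|^2/k\to1+\sigma^2$ in mean.

So the log ratio of $\theta_U$ to the $N(0,(1+\sigma^2)I_k)$ density, evaluated at $Y$, is $Q_\sigma(X)+o(k)$ in mean. By (2.2), its negative part has mean at most 1. Thus

$$(2.17)\qquad D_\sigma:=E\,\mathrm{KL}\big(\theta_U\,\|\,N(0,(1+\sigma^2)I_k)\big)=EQ_\sigma(X)^++o(k).$$

From (1.3), with $\tau=\tau(a)$, we have $a+\sigma^2=k(1+a\tau)/(p\tau)$ and $1+a\tau=(1+t_*)(1-\sigma^2\tau)$. Therefore

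$$(2.18)\qquad b(a)=\ell(\tau)+\frac k2\log(1+\sigma^2)+\frac{p-k}2\log(1-\sigma^2\tau).$$

Suppose (1.5) holds. Joint convexity of relative entropy, applied to an optimal coupling, gives

$$D_\sigma\le EW_2^2(\mu_U,N(0,I_k))/(2\sigma^2)=o(k).$$

Fix $\lambda\ge1$. For small $\sigma$, the number $a=1/\lambda-\sigma^2(1+t_*)$ lies in $[0,1]$, and $\tau(a)=\lambda t_*$. Then (2.18) gives

$$\ell(\lambda t_*)-i_x(\lambda t_*)\le Q_\sigma(x)+\lambda\sigma^2k.$$

Since $\sigma$ can be arbitrarily small, (2.17) yields (1.6).

Conversely, suppose (1.6) holds. By (2.18),

$$Q_\sigma(x)\le\sigma^2k/2+\sup\{\ell(t)-i_x(t):\ \tau(1)\le t\le t_*/\sigma^2\}.$$

Over $t\ge t_*$, the positive part of the supremum is $O(k)$. It is $o(k)$ in probability, by (1.6) on a finite grid of $\lambda$ and monotonicity. Hence it is $o(k)$ in mean.

Including $t<t_*$ adds at most $i_x(t_*)-i_x(\tau(1))$. By Lemma 2.1(a), this has mean at most $C\sigma^2k$, with $C$ independent of $\sigma$. Thus $D_\sigma\le C'\sigma^2k+o(k)$.

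Talagrand's (1996) inequality states that $W_2^2(\nu,N(0,sI))\le2s\,\mathrm{KL}(\nu\,\|\,N(0,sI))$ for every probability $\nu$. Smoothing moves each of $\mu_U$ and $N(0,I_k)$ by at most $\sigma\sqrt k$ in $W_2$. So the left side of (1.5) is at most $C''\sigma^2k+o(k)$. Let $\sigma\to0$. □

**3. Data with Gaussian projections.** The main example of Diaconis and Freedman is a sample with independent coordinates. Theorem 1.2 determines how many dimensions of such a sample can be viewed at once.

PROPOSITION 3.1. *Let $\mu$ be the empirical distribution of $x_1,\dots,x_n$, whose $np$ coordinates are independent with a fixed law of mean* 0 *and variance* 1. *Let $k\to\infty$ with $\limsup k/p<1$. If $k=o(p)$ and $k=o(\log n)$, then* (1.5) *holds in probability over the sample. If the coordinate law is not Gaussian, both conditions are necessary.*

PROOF. The length condition holds in probability, by the law of large numbers. So Theorem 1.2 may be applied along almost surely convergent subsequences.

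Fix $\lambda$ and put $t=\lambda k/(p-k)$. Let $\iota$ and $\hat\iota$ be given by (1.7) at $X=x_1$, with constant spectrum $t$, for the population and for the sample respectively. Expectations now include the sample. Put $\iota_0=t|x_1|^2/2+\sqrt t\,x_1\cdot Z$, taking $A=\sqrt t\,I$ by rotation invariance of the noise.

Suppose $k=o(p)$. Then $\iota_0=\lambda k/2+o(k)$ in mean. Applying (2.1) to one coordinate gives $E\iota=\lambda k/2+o(k)$. By (2.2), $E|\iota_0-\iota|=o(k)$. Next,

$$E\{e^{-\hat\iota}\mid x_1,Z\}\le1/n+e^{-\iota}.$$

If also $k=o(\log n)$, Jensen's inequality gives $E\hat\iota\ge\lambda k/2-o(k)$. By (2.2) and exchangeability of the sample, $E|\iota_0-\hat\iota|=o(k)$. So $i_x(t)=\lambda k/2+o(k)$ at most sample points. Since $\lambda\ge1+\log\lambda$, condition (1.6) follows.

For necessity, note that $i_x\le\log n$. So (1.6) for all $\lambda$ forces $k=o(\log n)$. If $k/p$ stays away from 0 along a subsequence, take $\lambda=1$. Mutual information is concave in the input law, and the coordinates are not Gaussian. Hence $E\hat\iota\le E\iota\le\frac p2\log(1+t)-cp$ for some $c>0$, contradicting (1.6). □

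**4. Data with non-Gaussian projections.** The first example is an idealized, nested version of the clusters at the corners of a simplex studied by Friedman and Tukey (1974).

Fix $1=a_0>a_1>\dots>a_s=0$. Take a rooted tree of depth $s$, with $N_l$ nodes at level $l$ and equal branching within each level. Thus $N_0=1$; put $n=N_s$. Attach orthonormal vectors $e_w\in\mathbb R^p$ to the nodes. The leaf with ancestral line $w_1,\dots,w_s$ gives the data point

$$x=\sqrt p\sum_{l=1}^s(a_{l-1}-a_l)^{1/2}e_{w_l}.$$

At level $l$ there are $N_l$ clusters, each of squared radius $pa_l$ about the sum of the first $l$ terms.

PROPOSITION 4.1. *For these data, let $k\to\infty$ with $k=o(p)$.*

(a) *In mean, $h(\theta_U)=\min_l\{\log N_l+\frac k2\log(2\pi e(a_l+\sigma^2))\}+o(k)$.*

(b) *Relation* (1.5) *holds if and only if $k=o(\log n)$ and $\log N_l\ge\frac k2\log(1/a_l)-o(k)$ for $0<l<s$.*

PROOF. We claim that

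$$(4.1)\qquad i_x(t)=\min_l\{\log N_l+tpa_l/2\}+O(1+\sqrt{tp}).$$

By symmetry, $i_x(t)$ equals the mutual information. Replacing the output law by the normal mixture over the level-$l$ centers gives the upper bound.

For the lower bound, write

$$i_x(t)=-E\log\int\exp\{\sqrt t\,Z\cdot(x'-x)-t|x'-x|^2/2\}\,\mu(dx').$$

Group the $x'$ by the deepest level $l$ shared with $x$. That group has mass at most $1/N_l$. Average over the components of $Z$ orthogonal to $e_{w_1},\dots,e_{w_s}$. The integral becomes at most $\sum_lN_l^{-1}\exp\{-\sqrt t\,Z\cdot y_l-tpa_l/2\}$, where $y_l$ is $x$ minus its level-$l$ center. Jensen's inequality gives (4.1).

Since $k=o(p)$, we have $p\tau(a)=k/(a+\sigma^2)+o(k)$. The function $\log(a+\sigma^2)+(a_l-a)/(a+\sigma^2)$ is smallest at $a=a_l$. So Theorem 1.1 gives (a). Also $\sup_{\lambda\ge1}(1+\log\lambda-\lambda a_l)=\log(1/a_l)$. So Theorem 1.2 gives (b). □

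REMARK. Take $s=2$, with $N$ clusters, $a_1=a$ and $\log N=o(\log n)$. As $N\to\infty$, the critical dimension is asymptotic to $2\log N/\log(1/a)$. Testing (1.6) only at $\lambda=1$ would give the larger value $2\log N/(1-a)$. So the larger values of $\lambda$ cannot be dropped.

We turn to the replica formula.

PROPOSITION 4.2. *Let $X$ consist of the first $p$ terms of a stationary ergodic sequence with $EX_1^2=\rho<\infty$, and put $i(t)=\lim p^{-1}I(X;\sqrt tX+Z)$. Suppose the $d_l$ are bounded and their empirical distribution converges to $\pi\ne\delta_0$. Define $\tau_\pi(a)$ by* (1.8), *with integrals against $\pi$ in place of sums. Then*

$$(4.2)\qquad \frac1pI(X;AX+Z\mid A)\to\min_{0\le a\le\rho}\Big\{i(\tau_\pi(a))+\frac12\int\log\frac{1+as}{1+a\tau_\pi(a)}\,\pi(ds)\Big\}.$$

PROOF. Fix $t$, and let $\iota_p$ be given by (1.7) with $A=\sqrt t\,I_p$. The means $E\iota_p$ are subadditive, so $i(t)$ exists. It is Lipschitz, by Lemma 2.1(a).

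Cut the coordinates into blocks of length $b$, allowing shorter blocks at the ends. Let $\iota'$ be the sum over blocks of the corresponding quantities (1.7). By (2.2), $E(\iota_p-\iota')^+\le1$. Average over the $b$ positions of the cuts. The ergodic theorem for $(X_l,Z_l)$ then gives

$$E(\iota_p/p-E\iota_b/b)^+\to0.$$

Let $b\to\infty$. Since the means converge to $i(t)$, it follows that $\iota_p/p\to i(t)$ in mean. So $i_X(t)/p\to i(t)$ in mean, and by monotonicity the same holds for the supremum of the error over a bounded interval.

Condition (1.1) holds for every $B>\rho$. Apply Theorem 1.3 and let $B\downarrow\rho$. □

REMARK 1. Let $\mathcal R$ be the $R$-transform of $\pi$, and put $m=a/(1+a\tau_\pi(a))$. Then $\tau_\pi(a)=\mathcal R(-m)$. Differentiating in $a$ shows that the expression in braces in (4.2) is

$$i(\mathcal R(-m))-\tfrac12m\mathcal R(-m)+\tfrac12\int_0^m\mathcal R(-z)\,dz.$$

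This is the replica-symmetric potential of the conjecture described in Section 1. The bound on the $d_l$ is arbitrary, so every fixed positive noise level is covered.

REMARK 2. For the $2^p$ vertices of the cube $\{\pm1\}^p$, one has $i_x(t)=p\{t-E\log\cosh(t+\sqrt tZ)\}$. So (1.4) gives the entropy of their smoothed projections explicitly when $k$ is proportional to $p$.

**5. Final remarks.** Suppose $\mu$ is uniform on an orbit of a compact group of orthogonal maps, and satisfies (1.1). Then $i_x$ does not depend on $x$, and Theorem 1.1 has a simpler form. Write $\delta=k/p$ and $X_\sigma=X+\sigma Z$, and let $G_v$ be an independent $N(0,vI_p)$ vector. Substituting $v=a+\sigma^2$ in (1.4),

$$h(UX_\sigma\mid U)=\min_{\sigma^2\le v\le\sigma^2+B}\big\{h(\sqrt\delta\,X_\sigma+\sqrt{1-\delta}\,G_v)-(1-\delta)h(G_v)\big\}+o(k).$$

The Shannon–Stam inequality says that the expression in braces is at least $\delta h(X_\sigma)$. So a typical projection exceeds its proportional share of the entropy by the smallest deficit in that inequality, up to $o(k)$.

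For general data, the minimum must be taken point by point. Let $\mu$ be an equal mixture of $N(0,I_p)$ and a point mass at 0, with $k=o(p)$. By Lemma 2.1(b), $I(X;Y\mid U)=\frac k4\log(1+\sigma^{-2})+o(k)$. Using the averaged information curve would give $\frac k2\log(1+\frac12\sigma^{-2})$, which is larger.

The theorems have error $o(k)$, with no explicit rate. They concern Gaussian approximation per coordinate, and do not give convergence in total variation. They also describe typical projections only. The projection of least entropy can behave quite differently.
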